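# Recovering Absolute-Abundance Networks from Compositional Data by Differential Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compositional data omit the total abundance of each sample, and existing estimators of the latent network compensate by assuming that the network is sparse. We show that dense networks can be recovered, provided that their differences between conditions are sparse. Under explicit nondegeneracy assumptions, two conditions determine both networks up to one scalar, which no assumption on their difference can remove. Three conditions determine all the networks exactly. With three conditions, we estimate every covariance between log absolute abundances at the rate $(\log p/n)^{1/2}$, which is optimal even when total abundances are measured. We also determine the minimax rates for estimating the dense precision matrices, and for predicting the total abundance of a sample without any measured totals for training.

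**Key words and phrases:** Absolute abundance, Compositional data analysis, Differential network analysis, Identifiability, Minimax rate

## 1. Introduction

A sequencing experiment reports the proportions of $p$ taxa in a sample but not their total abundance. The total varies substantially between individuals, and ignoring it distorts the associations among taxa (Vandeputte et al., 2017). Log-ratio analysis (Aitchison, 1982) recovers the covariance matrix of the log absolute abundances up to $p$ unknown numbers: the variance of the log scale and its covariances with the log-ratios. Without further information, these numbers cannot be estimated consistently (Nixon et al., 2022).

The usual further information is that the latent network is sparse. Ma et al. (2026) allow two dense latent precision matrices and ask only that their difference be sparse. Their DNA-Coda method targets this difference, and they bound its distance from the observable compositional difference by $O(p^{-1/2})$. The individual networks remain unknown. Moreover, their eigenvalue conditions force the log geometric mean abundance to have variance $O(1/p)$, so that the unobserved scale is almost constant by assumption.

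In this article, we use that identification error as a source of information. The error has rank at most two, and it is built from the row sums of the sparse difference and the regression of the scale on the composition. One sparse change confines the regression vector to a line. A second change gives a second line, and their intersection determines all $p$ missing numbers. The contributions are the following.

1. **Exact identification of dense latent networks.** Three conditions with sparse differences suffice for almost every baseline network, and two never suffice. This holds at finite $p$, with no bound on the variance of the scale. The changes must alter the row sums of sufficiently many components, and we determine the required number up to a constant factor.

2. **Minimax rates.** Suppose that changes of bounded degree and constant strength involve $m$ components, and that the log scale has variance $v$. The latent covariances can be estimated entrywise at the same rate as from absolute abundances. For the precision matrices and for prediction of the scale, $n$ compositions per condition are worth order $nmv$ samples with measured totals. Under the eigenvalue conditions of Ma et al. (2026), the sample complexity of the dense networks in spectral norm is therefore of order $p^2/m$.

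3. **An explicit algorithm.** When $mv$ is below a constant and the nonzero changes are bounded away from zero, thresholding and least squares attain the optimal rates for the precision matrices and the scale in polynomial time.

### 1.1 Related Work

Friedman and Alm (2012) and Cao et al. (2019) estimate a sparse latent covariance matrix, and Zhang et al. (2025) estimate a sparse latent precision matrix. Molstad et al. (2024) treat several populations, each with a sparse covariance matrix. The differential estimators of He and Deng (2019) and Ma et al. (2026) permit dense networks but do not estimate them. To our knowledge, no earlier result identifies a dense, unstructured latent covariance matrix from independent compositional samples. Total abundance has been predicted from compositions by training on measured totals (Nishijima et al., 2025), and by fitting a dynamic model to time series (Li et al., 2019). We use neither.

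Several of our tools are known. The estimating equation for a difference of precision matrices is due to Zhao et al. (2014). Separating sparse and low-rank matrices is a standard device in latent variable models (Anderson and Rubin, 1956; Chandrasekaran et al., 2012), and Na et al. (2021) apply it to differential networks. Hentschel and Engelke (2026) describe changes of log-ratio reference through oblique projections. The principle that sparse changes across environments can reveal latent structure comes from causal representation learning (Schölkopf et al., 2021; Squires et al., 2023). There the latent variables are usually a function of the observations, whereas here one dimension is lost.

### 1.2 Organization of the Article

Section 2 gives the identification theorem and the estimators. Section 3 states the rates of convergence and the matching lower bounds, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

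## 2. Scale Recovery for Compositional Data

**Notations:** For a vector, $|a|$ is the Euclidean norm and $|a|_0$ is the number of nonzero entries. The largest absolute entry of a vector or matrix is $|\cdot|_\infty$. For a matrix, $\|A\|$ is the spectral norm, $\|A\|_F$ the Frobenius norm and $A^+$ the Moore–Penrose inverse. We put $\|A\|_{(\ell)}=\max_{|U|=|V|=\ell}\|A_{VU}\|$, so that $\|A\|_{(1)}=|A|_\infty$ and $\|A\|_{(p)}=\|A\|$. Let $\mathbf 1$ be the $p$-vector of ones and $G=I-\mathbf 1\mathbf 1^\top/p$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $k$ and $R$ introduced below. For matrices, $O(\cdot)$ refers to the spectral norm.

### 2.1 Identifiability of the Basis Networks

There are $K$ conditions, indexed by $g=0,\dots,K-1$. Let $T_g\in\mathbb R^p$ be the log-basis vector, that is, the vector of log absolute abundances. It has mean $\mu_g$, covariance matrix $\Sigma_g\succ0$ and precision matrix $\Omega_g=\Sigma_g^{-1}$. We observe only the centered log-ratio vector $Z_g=GT_g$, whose covariance matrix is $\Gamma_g=G\Sigma_gG$.

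The *log scale* is $M_g=\mathbf 1^\top T_g/p$, so that $T_g=Z_g+M_g\mathbf 1$. The log total abundance equals $M_g+\log\sum_je^{Z_{g,j}}$, so predicting it is the same as predicting $M_g$. With $\alpha_g=\mathrm{Cov}(Z_g,M_g)$ and $v_g=\mathrm{Var}(M_g)$,

$$\Sigma_g=\Gamma_g+\alpha_g\mathbf 1^\top+\mathbf 1\alpha_g^\top+v_g\mathbf 1\mathbf 1^\top. \tag{2.1}$$

Put $\sigma_g^2=(\mathbf 1^\top\Omega_g\mathbf 1)^{-1}$, $w_g=\sigma_g^2\Omega_g\mathbf 1$ and $u_g=w_g/\sigma_g$. Theorem 1 of Zhang et al. (2025) states that, for any positive definite $\Omega_g$,

$$\Omega_g=\Gamma_g^++u_gu_g^\top. \tag{2.2}$$

Since $\Sigma_gw_g=\sigma_g^2\mathbf 1$, the variable $w_g^\top T_g=M_g+w_g^\top Z_g$ is uncorrelated with $Z_g$ and has variance $\sigma_g^2$. Thus $-w_g^\top Z_g$ is the best linear predictor of the log scale, up to an additive constant. In particular,

$$\alpha_g=-\Gamma_gw_g,\qquad w_g=\mathbf 1/p-\Gamma_g^+\alpha_g,\qquad \sigma_g^2=v_g-\alpha_g^\top\Gamma_g^+\alpha_g. \tag{2.3}$$

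For $g\ge1$, let $\Delta_g=\Omega_g-\Omega_0$ be the differential network and let $z_g=\Delta_g\mathbf 1$ be its vector of row sums. Call $\theta=(\Omega_0,\dots,\Omega_{K-1})$ *$k$-sparse* if every row of every $\Delta_g$ has at most $k$ nonzero entries. This places no restriction on $\Omega_0$. Call two tuples *equivalent* if they have the same matrices $\Gamma_g$. For Gaussian log-bases with given means, equivalent tuples generate identically distributed compositions.

**Theorem 1.**

*(a) Let $K=2$ and $u(x)=u_0\cosh x+u_1\sinh x$. For all real $x$, with at most one exception, the matrices*

$$\Omega_0(x)=\Gamma_0^++u(x)u(x)^\top,\qquad \Omega_1(x)=\Omega_0(x)+\Delta_1$$

*form a positive definite pair equivalent to $\theta$. Hence $\Omega_0$ is not identified even if $\Delta_1$ is known.*

*(b) Let $\theta$ be $k$-sparse, and suppose that $|c_0\Omega_0\mathbf 1+c_1z_g|_0>8k$ for all $(c_0,c_1)\ne0$ and $g\ge1$. If $K=2$, the pairs in (a) are the only $k$-sparse pairs equivalent to $\theta$. If $K=3$ and $\Omega_0\mathbf 1,z_1,z_2$ are linearly independent, then $\theta$ is the only $k$-sparse tuple in its equivalence class.*

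*(c) If $\theta$ is $k_1$-sparse and $|z_g|_0<k-k_1$ for all $g\ge 1$, then infinitely many $k$-sparse tuples are equivalent to $\theta$, whatever the value of $K$.*

**Remark 1.** Let $p\ge8k+2$. Suppose that $z_1$ and $z_2$ are not proportional and that each has more than $8k$ nonzero entries. Then (b) excludes only a finite union of proper subspaces for $\Omega_0\mathbf 1$. For example, with $k=1$, two changes of five disjoint edges each, on different sets of components, identify every entry of almost every $\Omega_0$.

### 2.2 Exact Estimating Equations

Let $S$ index the rows in which some $\Delta_g$ is nonzero, and suppose that $|S|\le m\le p/4$. Fix $U\supseteq S$ of size $q=2m$, and let $\iota=q^{-1/2}(1,\dots,1)^\top\in\mathbb R^q$. Write $A_g=(\Gamma_g)_{UU}$. Let $-\beta_g$ and $\tau_g^2>0$ be the coefficient vector and residual variance in the linear regression of $\sqrt qM_g$ on $Z_{g,U}$. Then

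$$\sqrt q\,(\alpha_g)_U=-A_g\beta_g,\qquad qv_g=\tau_g^2+\beta_g^\top A_g\beta_g. \tag{2.4}$$

Put $Q(b)=I-\iota b^\top$ and $\Psi_g=\mathrm{Cov}(Z_g,T_g)=\Gamma_g+\alpha_g\mathbf 1^\top$. By (2.4), $(\Psi_g)_{UU}=A_gQ(\beta_g)^\top$. For $g\ge1$, define

$$B_g=(\Delta_g)_{UU},\qquad d_g=B_g\iota,\qquad \delta_g=\iota^\top d_g,$$

$$b_g=\frac{\tau_g\beta_0+\tau_0\beta_g}{\tau_0+\tau_g},\qquad f_g=d_g-\delta_gb_g,\qquad \lambda_g=\frac{\tau_0^2\tau_g}{\tau_0+\tau_g}.$$

**Proposition 1.** *For each $g\ge1$, we have $f_g=(\tau_g/\tau_0)Q(\beta_0)^\top d_g$ and*

$$A_g^{-1}-A_0^{-1}=Q(b_g)^\top B_gQ(b_g), \tag{2.5}$$

$$\beta_0=b_g-\lambda_gf_g,\qquad \tau_0^2=2\lambda_g+\delta_g\lambda_g^2, \tag{2.6}$$

$$\tau_g^2=\frac{\tau_0^2}{1+\delta_g\tau_0^2},\qquad \beta_g=\frac{\beta_0+\tau_0^2d_g}{1+\delta_g\tau_0^2}. \tag{2.7}$$

*If $\{i,j\}=\{0,g\}$, $d_g\neq0$ and $Q(\beta_j)$ is invertible, then*

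$$\sqrt q\,\alpha_i=\left\{(\Gamma_0-\Gamma_g)_{\cdot U}A_j^{-1}Q(\beta_j)^{-1}-(\Gamma_i)_{\cdot U}B_g\right\}d_g/|d_g|^2. \tag{2.8}$$

The left side of (2.5) is observable, and sparsity will allow us to separate $B_g$ from $b_g$. By (2.6), $\beta_0$ then lies on the line through $b_g$ with direction $f_g$. Two such lines locate $\beta_0$, and its position on either line gives $\tau_0$. Equation (2.8) extends the result from $U$ to all $p$ components.

### 2.3 Estimation

Suppose that we have $n$ independent observations from each condition, with sample covariance matrices $\widehat\Gamma_g$. Put $\phi(x)=(x/n)^{1/2}+x/n$. For a candidate $\theta$, with its own $\Gamma_g$ and $S$, define

$$\mathcal D(\theta)=\max_g\left[\max_{\ell\in\{1,2m,p\}}\frac{\|\widehat\Gamma_g-\Gamma_g\|_{(\ell)}}{\phi\{\ell\log(ep/\ell)\}}+\frac{\|\{\Gamma_g^+(\widehat\Gamma_g-\Gamma_g)\Gamma_g^+\}_{SS}\|}{\phi(m)}\right].$$

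The *minimum distance estimator* $\widehat\theta$ is any member of the class $\mathcal U_K(m)$ of Section 3 whose value of $\mathcal D$ is within one of the infimum over that class. A measurable choice exists because $\mathcal D$ is continuous once $S$ is fixed. We write $\widehat\Sigma_g$, $\widehat\Omega_g$, $\widehat w_g$ and so on for the latent quantities attached to $\widehat\theta$. The estimator requires neither the locations of the changes nor the variance of the scale.

When the supports of $\Delta_1$ and $\Delta_2$ are available, Proposition 1 gives an explicit *triangulation estimator*.

**Step 1.** For $g=1,2$, put $\widehat D=\widehat A_g^{-1}-\widehat A_0^{-1}$, where $\widehat A_g=(\widehat\Gamma_g)_{UU}$. Let $\mathcal P$ retain the entries in the support of $B_g$, and let $\mathcal P^\perp$ retain the others. Start from $B^0=\mathcal P\widehat D$ and $b^0=0$. With $d^t=B^t\iota$ and $\delta^t=\iota^\top d^t$, perform $\lceil\log_2n\rceil$ iterations of

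$$F_t(x)=\widehat D+xd^{t\top}+d^tx^\top-\delta^tb^tb^{t\top},$$

$$b^{t+1}=\arg\min_x\|\mathcal P^\perp F_t(x)\|_F,\qquad B^{t+1}=\mathcal PF_t(b^{t+1}).$$

**Step 2.** Using these estimates, solve $b_1-b_2=\lambda_1f_1-\lambda_2f_2$ for $(\lambda_1,\lambda_2)$ by least squares.

**Step 3.** Substitute into (2.6), (2.7), the second equation of (2.4), (2.8) and (2.1), taking $g=1$ wherever there is a choice. Call the result $\widetilde\Sigma_g$. Obtain $\widetilde w_g$ and $\widetilde\Omega_g$ from (2.3) and (2.2).

## 3. Theoretical Properties

Fix an integer $k\ge1$ and a constant $R\ge1$. The numbers $n$, $p$ and $m\le p/4$ are otherwise arbitrary. For $K\in\{2,3\}$, let $\mathcal U_K(m)$ consist of the tuples that satisfy Assumptions 1–4.

**Assumption 1.** For every $g$, $\lambda_{\min}(\Sigma_g)\ge1/R$ and $\lambda_{\max}(\Gamma_g)\le R$.

**Assumption 2.** The tuple is $k$-sparse and $|S|\le m$.

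**Assumption 3.** For all $x\in\mathbb R^{K-1}$ and all index sets $J$ with $|J|\le4k$,

$$\Big|\Big(\sum_{g\ge1}x_gz_g\Big)_{J^c}\Big|^2\ge m|x|^2/R.$$

**Assumption 4.** For every $g$, $\mathrm{Cov}(x^\top Z_g,x^\top T_g)\ge|x|^2/R$ whenever $|x|_0\le2m$.

The upper bound in Assumption 1 concerns only the observable matrix. Assumption 3 quantifies the requirement that the row sums be spread out and not proportional. Assumption 4 says that relative and absolute log abundances are positively associated along sparse directions.

If all eigenvalues of $\Sigma_g$ lie in $[1/R_0,R_0]$, as in Ma et al. (2026), the covariance in Assumption 4 is at least $\{1/R_0-R_0(2m/p)^{1/2}\}|x|^2$. Assumptions 1 and 4 then hold when $m/p$ is small. No sparsity or coherence condition is imposed on any $\Sigma_g$ or $\Omega_g$.

The key parameter is

$$\rho=mv_0.$$

Lemma S1 shows that $m/(Rp)\le\rho\lesssim1$ on the class. Bounded eigenvalues correspond to the lower end, $\rho\asymp m/p$. At the upper end, with $m$ fixed, the scale has variance of constant order.

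Our central result is that the latent parameters are Lipschitz functions of the observable ones on the whole class.

**Theorem 2.** *Let $\theta,\theta'\in\mathcal U_3(m)$ and $\varepsilon_\ell=\max_g\|\Gamma_g-\Gamma_g'\|_{(\ell)}$. Then, for every $g$,*

$$\|\Delta_g-\Delta_g'\|+m|v_g-v_g'|+\sqrt m\max_{|V|=2m}|(\alpha_g-\alpha_g')_V|\lesssim\varepsilon_{2m},$$

$$|\Sigma_g-\Sigma_g'|_\infty\lesssim\varepsilon_1+\varepsilon_{2m}/\sqrt m,\qquad \sqrt m\,|w_g-w_g'|+m|\sigma_g^2-\sigma_g'^2|\lesssim\varepsilon_p.$$

*Here $\Delta_0=0$. On $\mathcal U_2(m)$, the same bounds hold after adding $\rho+\rho'$ to $\varepsilon_{2m}$ and $\varepsilon_p$.*

Theorem 2 is deterministic. For sampling bounds we add a tail condition on the observed vectors, which covers all Gaussian members of the class.

**Assumption 5.** For all $g$ and all unit vectors $x$, $E\exp[\{x^\top(Z_g-EZ_g)\}^2/(4R)]\le2$.

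**Theorem 3.** *Let $\theta\in\mathcal U_3(m)$ and let Assumption 5 hold. For every $g$, the minimum distance estimator satisfies*

$$E|\widehat\Sigma_g-\Sigma_g|_\infty^2\lesssim\frac{\log p}{n},\qquad \frac{E|\widehat w_g-w_g|^2}{v_g}\lesssim\frac p{n\rho},\qquad E\|\widehat\Omega_g-\Omega_g\|^2\lesssim\frac p{n\rho}.$$

None of these bounds contains an identification error. The first applies when $p$ is much larger than $n$, and it does not depend on $m$ or on the variance of the scale. The second controls the excess prediction risk $(\widehat w_g-w_g)^\top\Gamma_g(\widehat w_g-w_g)$ relative to the variance being predicted.

To state optimality, let $\mathcal U_K(m,r)$ be the subclass on which $r/2\le\rho\le2r$.

**Theorem 4.** *Let $R\ge10^4$, $32k\le m\le p/4$ and $m/p\le r\le1$. For Gaussian log-bases, the minimax risks over $\mathcal U_K(m,r)$ have the following orders.*

| Loss | Two conditions | Three conditions |
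|---|---|---|
| $\lvert\widehat w-w_0\rvert^2/v_0$ | $\min\{1,\ p/(nr)+r\}$ | $\min\{1,\ p/(nr)\}$ |
| $\lVert\widehat\Omega-\Omega_0\rVert^2$ | $1$ | $\min\{1,\ p/(nr)\}$ |

*With three conditions, the minimax risk for $|\widehat\Sigma-\Sigma_0|_\infty^2$ has order $\min(1,\log p/n)$, whether or not the scales are observed.*

If the scales were measured, least squares would predict them with relative excess risk of order $p/n$. Theorem 4 therefore identifies $n\rho$ as the effective sample size. For a fixed number of changes and a scale variance of constant order, compositions alone attain the supervised rate. Under bounded eigenvalues, the dense networks can be estimated consistently in spectral norm if and only if $nm/p^2\to\infty$.

Recovering $\Sigma_0$ also gives absolute log-fold changes.

**Corollary 1.** *Under the conditions of Theorem 3, suppose that $\pi_g=\Omega_0(\mu_g-\mu_0)$ has at most $m$ nonzero entries. Then $\mu_g-\mu_0$ can be estimated with maximum-norm error $O_P\{(1+|\pi_g|)(\log p/n)^{1/2}\}$.*

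For Gaussian log-bases, the condition on $\pi_g$ holds if the law of the unchanged components given those in $S$ is common to all conditions. Every entry of $\mu_g-\mu_0$ may be nonzero. In contrast, standard differential abundance methods require a reference set or a majority of unchanged means (Brill et al., 2022; Zhou et al., 2022).

**Theorem 5.** *There is $c_0=c_0(k,R)>0$ such that the following hold as $n\to\infty$, under Assumption 5, for $\theta\in\mathcal U_3(m)$ with $\rho\le c_0$.*

*(a) Suppose that the supports of $\Delta_1$ and $\Delta_2$ are known. If $(m+\log p)/n\to0$, then $|\widetilde\Sigma_g-\Sigma_g|_\infty^2=O_P(\log p/n)$. If $p/(n\rho)\to0$, then $|\widetilde w_g-w_g|^2/v_g$ and $\|\widetilde\Omega_g-\Omega_g\|^2$ are both $O_P\{p/(n\rho)\}$.*

*(b) Suppose that $p/n\to0$ and that all nonzero entries of $\Delta_g$ have magnitude at least $1/R$. Then thresholding $\widehat\Gamma_g^+-\widehat\Gamma_0^+$ at $1/(2R)$ recovers the support of $\Delta_g$ with probability tending to one.*

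When $p>n$, thresholded DNA-Coda can supply the supports, under the conditions of Theorem 2 of Ma et al. (2026).

## 4. Discussion

Differential sparsity was introduced to avoid estimating dense networks. For compositional data from three conditions, it identifies them. It also identifies the variance of the unobserved scale and its regression on the composition.

This conclusion rests on the premise that the changes are sparse on the absolute scale. The data can refute the existence of a scale on which they are sparse, but cannot certify that such a scale is the physical one. The part of the scale that is unpredictable from the composition remains unknown for each sample.

There are also technical limitations. The degree $k$ is fixed in Section 3, and the constants are not explicit. The minimum distance estimator involves a combinatorial search, and polynomial time is established only under the additional conditions of Theorem 5. We have not treated sampling zeros or studied finite-sample performance numerically. Since Theorem 2 is deterministic, it can be combined with any estimator of $\Gamma_g$ designed for counts.

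## Supplementary Material

### S1. Proof of Theorem 1

By (2.2), a precision matrix with compositional covariance $\Gamma$ has the form $\Gamma^++uu^\top$ with $\mathbf 1^\top u\ne0$. Conversely, such a matrix is positive definite and maps $\mathbf 1$ to $(\mathbf 1^\top u)u$, so (2.2) shows that its compositional covariance is $\Gamma$. Equivalent tuples thus correspond to vectors $u_g'$ with nonzero sums, and

$$\Delta_g'-\Delta_g=L_g'-L_g,\qquad\text{where } L_g=u_gu_g^\top-u_0u_0^\top.$$

(a) Take $u_0'=u(x)$ and $u_1'=u_0\sinh x+u_1\cosh x$. Then $L_1'=L_1$. Since $\mathbf 1^\top u_g=1/\sigma_g$, one of the two sums vanishes only if $\tanh x\in\{-\sigma_1/\sigma_0,-\sigma_0/\sigma_1\}$. This happens for at most one $x$. The number $\mathbf 1^\top\Omega_0(x)\mathbf 1=\{\mathbf 1^\top u(x)\}^2$ is not constant in $x$.

(b) Let $\theta'$ be $k$-sparse and equivalent to $\theta$. The symmetric matrix $L_g'-L_g$ has rank at most four and at most $2k$ nonzero entries per column. Four of its columns span its range, so it is supported on $J\times J$ for some $|J|\le8k$.

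The span of $u_0,u_g$ equals that of $\Omega_0\mathbf 1,z_g$. By hypothesis, $u_0$ and $u_g$ remain independent on $J^c$. Hence $(L_g)_{HH}$ is invertible for some pair $H\subset J^c$. The matrices $L_g$ and $L_g'$ have rank at most two and share the rows and columns in $H$. Both therefore equal $(L_g)_{\cdot H}(L_g)_{HH}^{-1}(L_g)_{H\cdot}$, so $L_g'=L_g$ and $\Delta_g'=\Delta_g$.

It follows that $(u_g',u_0')=(u_g,u_0)O$, where $O\,\mathrm{diag}(1,-1)O^\top=\mathrm{diag}(1,-1)$. Up to the signs of its columns, $O$ is a hyperbolic rotation. This proves the claim for $K=2$. For $K=3$, the vector $u_0'$ lies in $\mathrm{span}(u_0,u_1)\cap\mathrm{span}(u_0,u_2)=\mathrm{span}(u_0)$. This forces $x=0$ in (a), so $\theta'=\theta$.

(c) Let $e_1$ be the first coordinate vector. For $c>0$, put $P=I+c\mathbf 1e_1^\top$ and $\Omega_g'=P^\top\Omega_gP$. Since $GP^{-1}=G$, the tuples are equivalent. Moreover,

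$$\Delta_g'=\Delta_g+c(e_1z_g^\top+z_ge_1^\top)+c^2(\mathbf 1^\top z_g)e_1e_1^\top$$

has at most $k_1+|z_g|_0+1\le k$ nonzero entries per row. Different values of $c$ give different tuples, because $\mathbf 1^\top\Omega_0'\mathbf 1=(1+c)^2\mathbf 1^\top\Omega_0\mathbf 1$. ∎

### S2. Proof of Proposition 1

We start from

$$\Sigma_0\Delta_g\Sigma_g=\Sigma_g\Delta_g\Sigma_0=\Sigma_0-\Sigma_g. \tag{S.1}$$

Let $H$ be the linear map $T\mapsto(Z_U,\sqrt qM)$, which has full row rank, and put $V_g=H\Sigma_gH^\top$. Since $T_U=(I,\iota)HT$, we have $\Delta_g=H^\top(I,\iota)^\top B_g(I,\iota)H$. Multiplying (S.1) by $H$ and $H^\top$ gives

$$V_g^{-1}-V_0^{-1}=(I,\iota)^\top B_g(I,\iota).$$

By block inversion, this says that for all $x\in\mathbb R^q$ and $y\in\mathbb R$,

$$x^\top(A_g^{-1}-A_0^{-1})x+\frac{(y+\beta_g^\top x)^2}{\tau_g^2}-\frac{(y+\beta_0^\top x)^2}{\tau_0^2}=(x+y\iota)^\top B_g(x+y\iota).$$

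At $y=-b_g^\top x$, the two fractions cancel, which proves (2.5). Comparing the coefficients of $y^2$ and $y$ gives

$$\tau_g^{-2}=\tau_0^{-2}+\delta_g,\qquad \tau_g^{-2}\beta_g=\tau_0^{-2}\beta_0+d_g. \tag{S.2}$$

This is (2.7). It also gives $\beta_g-\beta_0=\tau_g^2Q(\beta_0)^\top d_g$ and

$$f_g=\frac{\beta_g-b_g}{\tau_g^2}+\frac{b_g-\beta_0}{\tau_0^2}=\frac{\beta_g-\beta_0}{\tau_0\tau_g}.$$

The formula for $f_g$ and the first part of (2.6) follow. The second part follows from $\delta_g\lambda_g=(\tau_0-\tau_g)/\tau_g$.

Finally, multiplying (S.1) by $G$ on both sides gives $\Psi_i\Delta_g\Psi_j^\top=\Gamma_0-\Gamma_g$. The columns in $U$ read

$$\{(\Gamma_i)_{\cdot U}+\sqrt q\,\alpha_i\iota^\top\}B_gQ(\beta_j)A_j=(\Gamma_0-\Gamma_g)_{\cdot U}.$$

Multiply on the right by $A_j^{-1}Q(\beta_j)^{-1}d_g$ and use $\iota^\top B_gd_g=|d_g|^2$ to obtain (2.8). ∎

### S3. Two Lemmas

Write $\kappa(b)=1-\iota^\top b$. Then $Q(b)\iota=\kappa(b)\iota$, and $Q(b)^{-1}=I+\iota b^\top/\kappa(b)$ when $\kappa(b)\ne0$.

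**Lemma S1.** *Let $\theta\in\mathcal U_K(m)$ and $U\supseteq S$ with $|U|=2m$. Then the eigenvalues of $A_g$ lie in $[1/(2R),R]$, and*

$$\tau_g^2\asymp mv_g\asymp m\sigma_g^2\asymp\rho,\qquad m/(Rp)\le\rho\lesssim1,$$

$$|\beta_g|+|b_g|+\sqrt m\,(|w_g|+|\alpha_g|)\lesssim\sqrt\rho.$$

*The numbers $\kappa(\beta_g)$ and $\kappa(b_g)$ are positive and of order one. The matrices $\Delta_g$, $\Gamma_g^+$, $Q(\beta_g)^{\pm1}$ and $Q(b_g)^{\pm1}$ have norms $O(1)$.*

*Proof.* Assumption 1 and (2.2) give $0\preceq\Gamma_g^+\preceq\Omega_g\preceq RI$, and so $\|\Delta_g\|\le R$. A vector $x$ supported on $U$ satisfies $|Gx|^2\ge(1-q/p)|x|^2\ge|x|^2/2$. This proves the claim about $A_g$.

Extend $\beta_g$ by zeros. Then $\tau_g^2$ is the variance of $(\sqrt q\,\mathbf 1/p+G\beta_g)^\top T_g$, so $|\beta_g|^2\le2R\tau_g^2$. Assumption 4 at $x=A_g^{-1}\iota$ gives

$$\kappa(\beta_g)\,\iota^\top A_g^{-1}\iota\ge|A_g^{-1}\iota|^2/R.$$

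Hence $R^{-2}\le\kappa(\beta_g)\lesssim1+\tau_g$.

By (S.2), the ratio $\chi=\kappa(\beta_g)/\tau_g^2$ is the same for all $g$. Assumption 3 and (S.2) give $1\lesssim|d_1|\lesssim1/\tau_0+1/\tau_1$. Thus one of $\tau_0,\tau_1$ is $O(1)$, and $\chi\gtrsim1$. For every $g$, it follows that $\tau_g^2\lesssim1+\tau_g$, so $\tau_g\lesssim1$. Consequently $\kappa(\beta_g)\asymp1$ and $\tau_g\asymp\tau_0$. By (2.4), $qv_g\asymp\tau_g^2$. The claims about $b_g$ hold because it is a convex combination of $\beta_0$ and $\beta_g$.

Finally, $\sigma_g^2=w_g^\top\Sigma_gw_g\ge|w_g|^2/R$. By (2.3), $|\alpha_g|\lesssim\sigma_g$ and $v_g=\sigma_g^2+w_g^\top\Gamma_gw_g\asymp\sigma_g^2$. Also $v_0=\mathbf 1^\top\Sigma_0\mathbf 1/p^2\ge1/(Rp)$. ∎

**Lemma S2.** *For every $\eta>0$ there is $\gamma=\gamma(k,\eta)>0$, independent of the dimension, with the following property. Suppose that unit vectors $x,y$ satisfy $|x_{J^c}|+|y_{J^c}|\ge\eta$ for all $|J|\le4k$. Then $\|xy^\top+yx^\top-E\|\ge\gamma$ for every symmetric $E$ with at most $2k$ nonzero entries per row.*

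*Proof.* Put $N=xy^\top+yx^\top$, and let $N^\circ$ retain the entries of $N$ on the support of $E$. Bounding absolute row sums gives $\|N^\circ-E\|\le2k\|N-E\|$. The Cauchy–Schwarz inequality gives $|N^\circ a|^2\le2k|a|_\infty^2\|N\|_F^2\le8k|a|_\infty^2$. Hence, for every vector $a$,

$$|Na|\le\sqrt{8k}\,|a|_\infty+(2k+1)\|N-E\|\,|a|. \tag{S.3}$$

Suppose that the lemma fails along a sequence $(x_j,y_j,E_j)$ with $\|N_j-E_j\|\to0$. Order the coordinates so that $x_{j,i}^2+y_{j,i}^2$ is nonincreasing in $i$, and hence at most $2/i$. Pad with zeros to obtain elements of $\ell_2$. Along a subsequence, $x_j\to x$ and $y_j\to y$ coordinatewise, and therefore weakly.

The remainders $\bar x_j=x_j-x$ and $\bar y_j=y_j-y$ tend to zero in maximum norm, by the bound $2/i$. By (S.3), $N_j\bar x_j\to0$ and $N_j\bar y_j\to0$ in norm. Weak convergence gives

$$N_j\bar x_j=(\bar x_j^\top\bar y_j)x_j+|\bar x_j|^2y_j+o(1),\qquad \bar y_j^\top N_j\bar x_j=(\bar x_j^\top\bar y_j)^2+|\bar x_j|^2|\bar y_j|^2+o(1).$$

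The second relation yields $\bar x_j^\top\bar y_j\to0$, and the first then yields $|\bar x_j|\to0$. Likewise $|\bar y_j|\to0$.

Thus $x$ and $y$ are unit vectors, and $xy^\top+yx^\top$ is the entrywise limit of $E_j$. It has at most $2k$ nonzero entries per column. Its range is $\mathrm{span}(x,y)$ and is spanned by two columns. Hence $x$ and $y$ are supported on a common set $J$ with $|J|\le4k$. Norm convergence now contradicts the hypothesis on $x_j,y_j$. ∎

### S4. Proof of Theorem 2

Choose $U\supseteq S\cup S'$ of size $2m$, and write $\varepsilon=\varepsilon_{2m}$. Proposition 1 and Lemma S1 apply to both tuples with this $U$.

*Step 1: separating $B_g$ from $b_g$.* Fix $g\ge1$ and drop the subscript. Put $Q=Q(b)$ and $\kappa=\kappa(b)$, and similarly with primes. Direct multiplication gives

$$QQ'^{-1}=I-\iota e^\top,\qquad e=b-(\kappa/\kappa')b',\qquad 1-\iota^\top e=\kappa/\kappa'>0.$$

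In particular, $|e|\lesssim1$. The left sides of (2.5) for the two tuples differ by $O(\varepsilon)$. Hence

$$B'=(I-e\iota^\top)B(I-\iota e^\top)+O(\varepsilon).$$

With $h=d-\delta e/2$, this becomes

$$\|eh^\top+he^\top-(B-B')\|\lesssim\varepsilon. \tag{S.4}$$

Since $\iota^\top h=\delta(1+\kappa/\kappa')/2$, we have $|\delta|\le2|h|$. Therefore $|d|\le(1+|e|)|h|$, and $|h|\asymp1$.

Suppose that $e\ne0$. Assumption 3 and $d=h+\delta e/2$ give, for all $|J|\le4k$,

$$1\lesssim|d_{J^c}|\lesssim|h_{J^c}|/|h|+|e_{J^c}|/|e|.$$

By Lemma S2, the left side of (S.4) is at least a constant multiple of $|e||h|$. Thus $|e|\lesssim\varepsilon$ in all cases. Using (S.4) again, together with $Q-Q'=-\iota e^\top Q'$, we obtain

$$\|B_g-B_g'\|+|b_g-b_g'|\lesssim\varepsilon.$$

The quantities $d_g$, $\delta_g$ and $f_g$ therefore also change by $O(\varepsilon)$.

*Step 2: intersecting the two lines.* Let $K=3$, $F=(f_1,-f_2)$ and $\lambda=(\lambda_1,\lambda_2)^\top$. By (2.6), $F\lambda=b_1-b_2$. Since $f_g=(\tau_g/\tau_0)Q(\beta_0)^\top d_g$, Assumption 3 and Lemma S1 bound the smallest singular value of $F$ away from zero. Now

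$$F(\lambda-\lambda')=(b_1-b_1')-(b_2-b_2')+(F'-F)\lambda',$$

so $|\lambda-\lambda'|\lesssim\varepsilon$. For $K=2$, use instead $|\lambda_1-\lambda_1'|\le\tau_0^2+\tau_0'^2\lesssim\rho+\rho'$, and replace $\varepsilon$ by $\varepsilon+\rho+\rho'$ below.

All variables in (2.6) and (2.7) are bounded, and the denominator $1+\delta_g\tau_0^2=\tau_0^2/\tau_g^2$ is of order one. Together with (2.4), these formulas give, for all $g$,

$$|\beta_g-\beta_g'|+|\tau_g^2-\tau_g'^2|+m|v_g-v_g'|\lesssim\varepsilon.$$

*Step 3: extending to all components.* In (2.8), each matrix $(\Gamma_j)_{\cdot U}$ multiplies a bounded vector that changes by $O(\varepsilon)$. Hence, for every index set $V$,

$$\sqrt m\,|(\alpha_g-\alpha_g')_V|\lesssim\varepsilon+\max_j\|(\Gamma_j-\Gamma_j')_{VU}\|. \tag{S.5}$$

Taking $|V|=2m$ completes the first bound. For $|V|=1$, the last term is at most $\sqrt{2m}\,\varepsilon_1$, and (2.1) gives the second bound.

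Taking all rows gives $|\alpha_g-\alpha_g'|\lesssim\varepsilon_p/\sqrt m$. Because $\Gamma_g$ and $\Gamma_g'$ have the same kernel,

$$\Gamma_g^+-\Gamma_g'^+=\Gamma_g^+(\Gamma_g'-\Gamma_g)\Gamma_g'^+=O(\varepsilon_p). \tag{S.6}$$

The third bound follows from (2.3) and $|\alpha_g|+|\alpha_g'|\lesssim m^{-1/2}$. ∎

### S5. Proofs of Theorem 3 and Corollary 1

We use the following standard bound (Vershynin, 2012, Remark 5.40). For an $\ell$-dimensional vector with bounded sub-Gaussian norm, the sample covariance matrix has spectral error $O\{\phi(\ell+t)\}$ with probability at least $1-O(e^{-t})$. Centering at the sample mean adds only $O\{(\ell+t)/n\}$.

Apply this bound to $(\Gamma_g^+Z_g)_S$, and to the subvectors of $Z_g$ with a union bound over at most $(ep/\ell)^{2\ell}$ pairs of index sets. It follows that $\Lambda=\mathcal D(\theta)+1$ has an exponential tail, so $E\Lambda^2\lesssim1$.

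Write $\theta'=\widehat\theta$. Then $\mathcal D(\theta')\le\Lambda$. The triangle inequality and $\varepsilon_\ell\le R$ give

$$\varepsilon_\ell\lesssim\Lambda\{\ell\log(ep/\ell)/n\}^{1/2},\qquad\ell\in\{1,2m,p\}.$$

Theorem 2 now yields the bounds for $\widehat\Sigma_g$ and $\widehat w_g$.

*A sharper bound for $\sigma_0^2$.* The precision matrix needs more than Theorem 2 provides. Put

$$\eta=\varepsilon_p,\qquad\bar\rho=\max(\rho,\rho'),\qquad H=S\cap S',\qquad\zeta=\max_g\|(\Gamma_g^+-\Gamma_g'^+)_{HH}\|.$$

We claim that

$$\|\Omega_0-\Omega_0'\|\lesssim\eta/\sqrt{\bar\rho}+\zeta/\bar\rho. \tag{S.7}$$

Since $\|\Omega_0-\Omega_0'\|\le R$ and $\bar\rho\lesssim1$, we may assume that $\eta$ is below a small constant.

Let $y_g=w_0+\sigma_0^2z_g/2$ and $c_g=\mathbf 1^\top z_g$. Substituting $\Omega_g\mathbf 1=\Omega_0\mathbf 1+z_g$ into (2.2) gives

$$\Delta_g-(\Gamma_g^+-\Gamma_0^+)=L_g=\frac{y_gz_g^\top+z_gy_g^\top-c_gw_0w_0^\top}{1+c_g\sigma_0^2}. \tag{S.8}$$

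Lemma S1 and Theorem 2 give the following orders.

| Quantity | Size under either tuple | Difference between tuples |
|---|---|---|
| $w_0$ and $y_g$ | $(\bar\rho/m)^{1/2}$ | $\eta/\sqrt m$ |
| $z_g$ | $\sqrt m$ | $\sqrt m\,\eta$ |
| $c_g$ | $m$ | $m\eta$ |
| $c_g\sigma_0^2$ | $\bar\rho$ | $\eta$ |

The denominator in (S.8) equals $\sigma_0^2/\sigma_g^2\asymp1$. Hence $\|L_g\|\lesssim\sqrt\rho$ and

$$L_g-L_g'=(y_g-y_g')z_g^\top+z_g(y_g-y_g')^\top+O(\sqrt{\bar\rho}\,\eta).$$

By (S.8), the restriction of the rank-two term to $H\times H$ is within $O(\zeta+\sqrt{\bar\rho}\,\eta)$ of $(\Delta_g-\Delta_g')_{HH}$.

Outside $H$, each coordinate of $z_g$ is zero or equals that of $z_g-z_g'$. Thus $|(z_g)_{H^c}|\lesssim\sqrt m\,\eta$. For small $\eta$, the vectors $(z_g)_H$ therefore satisfy Assumption 3 with $4R$ in place of $R$. Lemma S2 gives

$$\sqrt m\,|(y_g-y_g')_H|\lesssim\zeta+\sqrt{\bar\rho}\,\eta,\qquad g=1,2.$$

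Subtraction removes $w_0$:

$$2\{(y_1-y_1')-(y_2-y_2')\}=(\sigma_0^2-\sigma_0'^2)(z_1-z_2)+O(\bar\rho\eta/\sqrt m).$$

Since $|(z_1-z_2)_H|\gtrsim\sqrt m$, we conclude that $m|\sigma_0^2-\sigma_0'^2|\lesssim\zeta+\sqrt{\bar\rho}\,\eta$.

The claim (S.7) is symmetric in the two tuples, so suppose that $\sigma_0\ge\sigma_0'$. Then $\sigma_0^2\asymp\bar\rho/m$ and

$$\|u_0u_0^\top-u_0'u_0'^\top\|\le\frac{(|w_0|+|w_0'|)|w_0-w_0'|}{\sigma_0^2}+|u_0'|^2\,\frac{\sigma_0^2-\sigma_0'^2}{\sigma_0^2}\lesssim\frac\eta{\sqrt{\bar\rho}}+\frac\zeta{\bar\rho}.$$

Together with (2.2) and (S.6), this proves (S.7).

*Completion of the proof.* We may assume $p\le n$, since otherwise the asserted bound is trivial. By (S.6),

$$\Gamma_g^+-\Gamma_g'^+=\Gamma_g^+(\widehat\Gamma_g-\Gamma_g)\Gamma_g^+-\Gamma_g'^+(\widehat\Gamma_g-\Gamma_g')\Gamma_g'^++O(\Lambda^2p/n).$$

The set $H$ lies in both $S$ and $S'$, so the last term of $\mathcal D$ controls both products on $H\times H$. Thus $\zeta\lesssim\Lambda(m/n)^{1/2}+\Lambda^2p/n$.

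Put $x=p/(n\rho)$. Using $\bar\rho\ge\rho\ge m/(Rp)$ in (S.7), we get

$$\|\Omega_0-\Omega_0'\|\lesssim\min(1,\Lambda\sqrt x+\Lambda^2x)\lesssim\Lambda\sqrt x.$$

The same bound holds for $\Omega_g=\Omega_0+\Delta_g$ by Theorem 2. ∎

*Proof of Corollary 1.* We have

$$\nu:=EZ_g-EZ_0=\Psi_0\pi_g,\qquad\mu_g-\mu_0=\nu+\{(\alpha_0+v_0\mathbf 1)^\top\pi_g\}\mathbf 1.$$

Let $\widehat\nu$ be the difference of sample means. Let $\widehat\pi$ minimize $\max_{|V|=2m}|(\widehat\nu-\widehat\Psi_0\pi)_V|$ over $|\pi|_0\le m$. Put $a_n=(\log p/n)^{1/2}$.

We have $|\widehat\nu-\nu|_\infty=O_P(a_n)$, and Theorem 2 gives $\|\widehat\Psi_0-\Psi_0\|_{(2m)}=O_P(\sqrt m\,a_n)$. The criterion at $\pi_g$, and hence at $\widehat\pi$, is therefore $O_P\{(1+|\pi_g|)\sqrt m\,a_n\}$. Assumption 4 for $\widehat\theta$ gives the same bound for $|\widehat\pi-\pi_g|$.

Uniformly over sets of $2m$ coordinates, $\widehat\alpha_0+\widehat v_0\mathbf 1$ has norm $O(m^{-1/2})$ and error $O_P(a_n)$. Substituting the estimates into the formula for $\mu_g-\mu_0$ proves the claim. ∎

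### S6. Proof of Theorem 4

*Upper bounds.* The constant estimators $\widehat w=\mathbf 1/p$, $\widehat\Omega=0$ and $\widehat\Sigma=0$ have losses $O(1)$. For $K=3$, the remaining bounds are Theorem 3. For $K=2$, minimize $\mathcal D$ over $\mathcal U_2(m,r)$. Theorem 2 then gives $E|\widehat w_0-w_0|^2\lesssim(p/n+r^2)/m$, as required.

*A family within the class.* Let $a=1/50$ and $\ell=4\lfloor m/8\rfloor\ge3m/8$. Choose two disjoint sets of $\ell$ components. Let $\Delta_g$ be the weighted adjacency matrix of a perfect matching on the $g$th set, with half of its weights equal to $a$ and half equal to $-a$. Then $\|\Delta_g\|=a$, $\mathbf 1^\top z_g=0$ and $|z_g|\le a\sqrt m$. Assumptions 2 and 3 hold, because $a^2(\ell-4k)\ge m/10^4$.

For $1/(2p)\le\sigma^2\le1/m$ and $\omega\perp\mathbf 1$ with $|\omega|\le2a\sigma$, put

$$w=\mathbf 1/p+\omega,\qquad\Omega_0=G+ww^\top/\sigma^2,\qquad\Omega_g=\Omega_0+\Delta_g,$$

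and take all means to be zero. Then $\Gamma_0=G$, $w_0=w$, $\sigma_g=\sigma$ and $w_g=w+\sigma^2z_g$. Moreover,

$$\Omega_g-u_gu_g^\top=G+\Delta_g-wz_g^\top-z_gw^\top-\sigma^2z_gz_g^\top. \tag{S.9}$$

This matrix annihilates $\mathbf 1$. Since $|w|\le m^{-1/2}$, it lies within $3a+a^2$ of $G$. Hence $\Omega_g\succ0$, the matrix (S.9) equals $\Gamma_g^+$, and the nonzero eigenvalues of $\Gamma_g$ lie in $[0.9,1.1]$. Also $\|\Omega_g\|\le4$, so Assumption 1 holds.

By (2.3), $|\alpha_g|\le3.3a/\sqrt m$. For $|x|_0\le2m$, this gives

$$x^\top\Psi_gx\ge(0.45-3.3\sqrt2\,a)|x|^2\ge|x|^2/3,$$

which verifies Assumption 4. Finally, $v_0=\sigma^2+|\omega|^2\in[\sigma^2,2\sigma^2]$.

Because the spectra are bounded on $\mathbf 1^\perp$, the Kullback–Leibler divergence between the data laws of two members is $O(n\sum_g\|\Gamma_g^+-\Gamma_g'^+\|_F^2)$. From now on, let $\sigma^2=r/m$, and fix a unit vector $e$ orthogonal to $\mathbf 1$ and $z_1$.

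*The term $p/(nr)$.* Put $\eta^2=c\min\{\sigma^2,p/(nm)\}$ for a small constant $c$. Let $\omega=a\sigma e+\xi$, where $\xi$ ranges over an $(\eta/2)$-separated subset of the ball of radius $\eta$ in $\{\mathbf 1,e\}^\perp$. A volume comparison gives such a set with at least $2^{p-2}$ elements.

By (S.9), all divergences are $O(nm\eta^2)=O(cp)$. Distinct members satisfy

$$|w-w'|\ge\eta/2,\qquad\|\Omega_0-\Omega_0'\|\ge|(\Omega_0-\Omega_0')e|=a|\xi-\xi'|/\sigma\ge a\eta/(2\sigma).$$

Fano's inequality bounds both risks below by a constant multiple of $\eta^2/\sigma^2\asymp\min\{1,p/(nr)\}$. This applies to $K=2$ and $K=3$.

*The additional terms for two conditions.* Compare the members with parameters $(\sigma^2,\ a\sigma e)$ and $(\sigma^2/2,\ a\sigma e+\sigma^2z_1/4)$. Both belong to $\mathcal U_2(m,r)$. They generate the same data, because (S.9) depends on the parameters only through $w+\sigma^2z_1/2$. However,

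$$|w-w'|^2/\sigma^2=\sigma^2|z_1|^2/16\asymp r,\qquad e^\top(\Omega_0'-\Omega_0)e=a^2.$$

The two risks are therefore at least of order $r$ and $1$, respectively.

*The entrywise bound.* Take $\omega=0$ and $\eta^2=c\min(1,\log p/n)$, with $c$ small enough that $\eta\le a/2$. For $j\le p/2$, let $x_j$ have entries $2^{-1/2}$ and $-2^{-1/2}$ in positions $2j-1$ and $2j$, and zeros elsewhere. Under hypothesis $j$, add $\eta x_jx_j^\top$ to every $\Omega_g$.

This leaves $\Delta_g$, $w_g$ and $\sigma_g$ unchanged and adds $\eta x_jx_j^\top$ to $\Gamma_g^+$. The verification of the assumptions above remains valid. The number $x_j^\top\Sigma_0x_j$ equals $1/(1+\eta)$ under hypothesis $j$ and $1$ under the others. Hence the matrices $\Sigma_0$ are $(\eta/4)$-separated in maximum norm.

The divergences are $O(n\eta^2)=O(c\log p)$. They are unchanged if the scales are observed, because the law of $M_g$ given $Z_g$ is common to all hypotheses. Fano's inequality completes the proof. ∎

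### S7. Proof of Theorem 5

(a) The set $U$ is fixed, so $\varepsilon=\max_g\|\widehat A_g-A_g\|+1/n=O_P\{(m/n)^{1/2}\}$. We work on the event that $\varepsilon$ is below a small constant. Fix $g$, drop the subscript, and put $e_t=\|B^t-B\|+|b^t-b|$.

For symmetric $W$, we have $\|\mathcal PW\|\le k\|W\|$ and $\|\mathcal P^\perp W\|\le(k+1)\|W\|$. By (2.5),

$$\widehat D=B-bd^\top-db^\top+\delta bb^\top+O(\varepsilon),$$

where $|b|\lesssim\sqrt\rho$. Hence $e_0\lesssim\varepsilon+\sqrt\rho$. While $e_t$ is small, the matrix $W_t=F_t(b)-B$ satisfies

$$\|W_t\|\lesssim\varepsilon+(\sqrt\rho+e_t)e_t.$$

Let $x=b^{t+1}-b$ and $N=xd^{t\top}+d^tx^\top$. For small $e_t$, Assumption 3 and Lemma S2 with $E=\mathcal PN$ give $\|\mathcal P^\perp N\|\gtrsim|x|$. The least squares normal equations then yield

$$|x|^2\lesssim\|\mathcal P^\perp N\|_F^2=-\mathrm{tr}(N\,\mathcal P^\perp W_t)\lesssim\|W_t\|\,|x|.$$

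Also $B^{t+1}-B=\mathcal P(W_t+N)$, so $e_{t+1}\lesssim\|W_t\|$. If $c_0$ is small, induction gives $e_{t+1}\le C\varepsilon+e_t/2$ for a constant $C$. Step 1 of the algorithm therefore ends with error $O(\varepsilon)$.

As shown in Steps 2 and 3 of Section S4, all matrices and denominators inverted in the remaining formulas are well conditioned at the true values. These formulas are thus Lipschitz on a neighborhood of constant radius. Hence $m|\widetilde v_g-v_g|\lesssim\varepsilon$, and (S.5) holds with $\widetilde\alpha_g$ and $\widehat\Gamma_j$ in place of the primed quantities. Taking $|V|=1$ proves the entrywise bound.

Now let $p/(n\rho)\to0$, and put $\eta=\varepsilon+\max_g\|\widehat\Gamma_g-\Gamma_g\|=O_P\{(p/n)^{1/2}\}$. By (S.5), (S.6) and (2.3),

$$\sqrt m\,(|\widetilde\alpha_g-\alpha_g|+|\widetilde w_g-w_g|)\lesssim\eta,\qquad m|\widetilde\sigma_g^2-\sigma_g^2|\lesssim\varepsilon+\sqrt\rho\,\eta+\eta^2.$$

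Since $m\sigma_g^2\asymp\rho\gtrsim m/p$, both $|\widetilde w_g-w_g|/\sigma_g$ and $|\widetilde\sigma_g^2/\sigma_g^2-1|$ are $O_P[\{p/(n\rho)\}^{1/2}]$. Equation (2.2) gives the same order for $\|\widetilde\Omega_g-\Omega_g\|$.

(b) By (S.6) and (S.8),

$$|\widehat\Gamma_g^+-\widehat\Gamma_0^+-\Delta_g|_\infty\le C\sqrt\rho+O_P\{(p/n)^{1/2}\}.$$

For small $c_0$, this is below $1/(2R)$ with probability tending to one. ∎
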